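# A square-root law for the greedy algorithm in single-response optimal design

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiefer's criterion trace $M^p$, $0<p<1$, is a regularization of the rank of the information matrix $M$. When each experiment has a single response, the greedy algorithm maximizes the rank exactly, and we ask how much of this exactness survives the regularization. We show that its worst-case relative loss, over single-response instances in which at most $n\ge2$ experiments are selected without repetition, is of order $(1-p)\min(p\log n,\sqrt p)$. Uniformly in $n$, its approximation factor is thus $1-\Theta(\sqrt p)$ as $p\to0$. We then show that, for single-response experiments, the better of the greedy design and a randomized rounding of a concave relaxation has expected loss at most $2p\log(1/p)+3p$.

*Keywords:* Optimal design of experiments, Kiefer's $p$-criterion, Greedy algorithm, Randomized rounding, Polynomial-time approximability.

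## 1 Introduction and statement of the problem

An experimenter who can afford only a few measurements may be unable to identify all the parameters of a linear model. The $D$-, $A$- and $E$-criteria [16] then vanish on every feasible design. Bouhtou, Gaubert and Sagnol [3] treated this situation with Kiefer's criteria of positive exponent $p$, which they viewed as deformations of the rank. They showed that these criteria are submodular, so that the greedy algorithm achieves the factor $1-1/e$ of [12]. The proofs, together with rounding bounds that depend on the number of available experiments, are in [17].

For multiresponse experiments and small $p$, little more can be done. Barman, Fawzi and Fermé [2] proved that it is NP-hard to beat $e^{-1}\sum_{k\geq1}k^p/k!$, already for diagonal information matrices, and this number tends to $1-1/e$ as $p\to0$. The classical single-response case is different, because the rank is then the rank function of a matroid, and the greedy algorithm is exact at $p=0$. To our knowledge, no guarantee that is independent of the size of the instance and tends to 1 as $p\to0$ was known in this case. Curvature bounds [5,19] do not give one, since duplicating experiments drives the curvature to 1. The rounding and exchange algorithms of [11,13,14,18] concern determinants or negative exponents.

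This article determines the order of the loss of the greedy algorithm for single-response experiments. The criterion differs from the rank by a term of order $p$, so one might expect a loss of order $p$. The answer is $\sqrt p$.

We write $[s]=\{1,\dots,s\}$, and $\log$ is the natural logarithm. Experiment $i\in[s]$ measures $a_i^T\theta$ up to an independent noise of unit variance, where $a_i\in\mathbb R^m$ is known and $\theta\in\mathbb R^m$ is the parameter. The $a_i$ are not all zero. The information matrices of a set $S\subseteq[s]$ and of a vector $w\in[0,1]^s$ are
$$M(S)=\sum_{i\in S}a_ia_i^T,\qquad M(w)=\sum_{i=1}^sw_ia_ia_i^T .$$
Given $p\in(0,1)$ and a budget $n\le s$, the problem is
$$\max_{S\subseteq[s],\ |S|\le n}\ \varphi_p(S):=\operatorname{trace}M(S)^p. \tag{$P_p$}$$
We denote by $S^*$ an optimal set, with $|S^*|=n$. The greedy algorithm builds sets $\emptyset=\mathcal G_0\subset\dots\subset\mathcal G_n$ by adding, at each step, an unused experiment which increases $\varphi_p$ the most. Its *loss* is $1-\varphi_p(\mathcal G_n)/\varphi_p(S^*)$. Let $L(p,n)$ be the supremum of the loss over all single-response instances with budget at most $n$, and over all ways of breaking ties. Our main result (Theorem 3.7) is that
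$$L(p,n)=\Theta\Big((1-p)\min(p\log n,\sqrt p)\Big)\qquad(0<p<1,\ n\ge2), \tag{1}$$
with absolute constants.

We prove the upper bound in Section 2 and the lower bound in Section 3. In Section 4 we show that a polynomial-time randomized algorithm loses only $O(p\log(1/p))$ on single-response instances as $p\to0$. In terms of the usual efficiency $(\varphi_p(S)/\varphi_p(S^*))^{1/p}$, the worst case of the greedy algorithm is therefore $\exp(-\Theta(1/\sqrt p))$, whereas $p^{O(1)}$ can be attained.

## 2 Approximation factor for the greedy algorithm

For $X\succeq0$ we set $f(X)=\operatorname{trace}X^p$. Recall that $f$ is concave, and that $f(X)\le\sum_jX_{jj}^p$ in every orthonormal basis. We also set
$$\Gamma(b\,|\,X)=f(X+bb^T)-f(X),\qquad V_t(b\,|\,X)=b^T(tI+X)^{-1}b,$$
and call $\Gamma(b\,|\,X)$ the *gain* of $b$. The first lemma is standard, and contains the submodularity theorem of [3,17].

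**Lemma 2.1** *Let $X,Y\succeq0$, and let $P$ be the orthogonal projection onto $\ker X$. The increment $f(X+Y)-f(X)$ is nonincreasing in $X$, and*
$$f(PYP)\le f(X+Y)-f(X)\le f(Y). \tag{2}$$
*Moreover, with $\kappa=p\sin(\pi p)/\pi$,*
$$\Gamma(b\,|\,X)=\kappa\int_0^\infty\log\big(1+V_t(b\,|\,X)\big)\,t^{p-1}dt. \tag{3}$$

**Proof.** The identity $x^p=\kappa\int_0^\infty\log(1+x/t)\,t^{p-1}dt$ gives
$$f(X+Y)-f(X)=\kappa\int_0^\infty\log\det\big(I+Y^{1/2}(tI+X)^{-1}Y^{1/2}\big)\,t^{p-1}dt .$$
The matrix $(tI+X)^{-1}$ is nonincreasing in $X$, and lies between $P/t$ and $I/t$. $\square$

The second lemma adapts the deletion argument of de Hoog and Mattheij [6] and of Avron and Boutsidis [1].

**Lemma 2.2** *Let $n$ vectors span $\mathbb R^q$, with information matrix $M$, and let $q\le n'\le n$. Some $n'$ of them have an information matrix $M'$ such that*
$$f(M')\ge\Big(\frac{n'-q+1}{n-q+1}\Big)^pf(M).$$

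**Proof.** By induction, it suffices to treat $n'=n-1$ and to keep $M'$ invertible. Put $\ell_i=a_i^TM^{-1}a_i\le1$ and $h_i=a_i^TM^{p-1}a_i$. Since $\sum_i(1-\ell_i)=n-q$ and $\sum_ih_i=f(M)$, there is an $i$ with $\ell_i<1$ and $h_i/(1-\ell_i)\le f(M)/(n-q)$. Let $M'=M-a_ia_i^T$ and $Q=M^{1+p}$. By the Sherman–Morrison formula,
$$\operatorname{trace}QM'^{-1}=f(M)+\frac{h_i}{1-\ell_i}\le\frac{n-q+1}{n-q}f(M).$$
In an eigenbasis of $M'$, Hölder's inequality gives
$$f(M)=\operatorname{trace}Q^{\frac p{1+p}}\le\sum_jQ_{jj}^{\frac p{1+p}}\le\big(\operatorname{trace}QM'^{-1}\big)^{\frac p{1+p}}f(M')^{\frac1{1+p}} .$$
The two inequalities yield the claim. $\square$

Let $\gamma_k=\varphi_p(\mathcal G_k)-\varphi_p(\mathcal G_{k-1})$. By submodularity, $\gamma_1\ge\dots\ge\gamma_n$, and
$$\varphi_p(S)\le\varphi_p(\mathcal G_{k-1})+|S|\,\gamma_k\qquad\text{for all }S\subseteq[s]. \tag{4}$$
We use (4) for the large eigenvalues of $M(S^*)$. The small ones are bounded by distances to the span of the greedy vectors, as in the analysis of greedy volume maximization [4,9].

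**Proposition 2.3** *For every $k\in[n]$,*
$$\varphi_p(S^*)\le\Big(\frac nk\Big)^p\Big(\varphi_p(\mathcal G_n)+3(k-1)\gamma_k\Big). \tag{5}$$

**Proof.** If $3(k-1)\ge n$, this follows from (4), so we assume the contrary. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M(S^*)$, followed by zeros, and let $q=\min(2k-2,\operatorname{rank}M(S^*))$.

If $q\geq1$, project the vectors of $S^*$ onto the span of the first $q$ eigenvectors, and apply Lemma 2.2 with $n'=q+k-1\le3(k-1)$. By interlacing, undoing the projection does not decrease $f$. Together with (4), this gives
$$\sum_{j\le2k-2}\lambda_j^p\le\Big(\frac nk\Big)^p\Big(\varphi_p(\mathcal G_{k-1})+3(k-1)\gamma_k\Big).$$
This inequality is trivial if $q=0$.

Next, let $P_i$ be the orthogonal projection onto $\ker M(\mathcal G_{i-1})$, whose codimension is at most $i-1$. By (2) and the greedy rule, $\|P_ia_l\|^2\le\gamma_i^{1/p}$ for all $l\in[s]$. Ky Fan's principle then gives
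$$k\lambda_{i+k-1}\le\sum_{j\ge i}\lambda_j\le\operatorname{trace}P_iM(S^*)\le n\gamma_i^{1/p}.$$
We take $p$-th powers and sum over $i=k,\dots,n$. As $\lambda_j=0$ for $j>n$, we get
$$\sum_{j\ge2k-1}\lambda_j^p\le\Big(\frac nk\Big)^p\big(\varphi_p(\mathcal G_n)-\varphi_p(\mathcal G_{k-1})\big).$$
Adding the two bounds proves (5). $\square$

**Theorem 2.4 (Greedy approximation factor)** *For single-response experiments and $0<p<1$,*
$$\frac{\varphi_p(\mathcal G_n)}{\varphi_p(S^*)}\ge\max\Big(n^{-p},\ e^{-\sqrt{6p}},\ \frac1{3-2p}\Big).$$

**Proof.** Normalize $\varphi_p(\mathcal G_n)=1$ and put $R=\varphi_p(S^*)$. Taking $k=1$ in (5) gives $R\le n^p$. For $k\ge2$, inequality (5) gives
$$3\gamma_k\ge\frac{(R(k/n)^p-1)_+}{k-1}\ge\int_{k-1}^k\big(R(u/n)^p-1\big)_+\frac{du}u .$$
The integrand vanishes for $u\le1$. Summing over $k$, we find
$$3\ge\int_0^n\big(R(u/n)^p-1\big)_+\frac{du}u=\frac1p\int_0^{\log R}(e^y-1)\,dy\ge\frac{\log^2R}{2p},$$
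which is the second bound.

For the third, let $G=M(\mathcal G_n)$. The gain $\Gamma(a_i\,|\,G)$ is at most $\gamma_k$ if $i$ was selected at step $k$, and at most $\gamma_n$ if it was never selected. Hence $f(G+M(S^*))\le1+\sum_k\gamma_k=2$. By concavity and homogeneity, $f(G+M(S^*))\ge2^{p-1}(1+R)$. So $R\le2^{2-p}-1\le3-2p$. $\square$

## 3 Worst-case instances for the greedy algorithm

We first describe the mechanism informally. The greedy algorithm accepts a weak measurement of a new parameter when the same experiment also improves the estimate of an old one. This leaves a deficit on the new parameter. Later experiments repair this deficit, and the reward for doing so makes the algorithm accept further weak measurements. Deficits are thus passed on instead of being cleared. Replicating one dominant parameter creates a fresh deficit of order $p$ whenever the number of replications doubles. After $T$ generations, the deficits add up to order $pT$, while the design is worth $O(1+pT^2)$. The choice $T\approx1/\sqrt p$ gives the square root.

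Throughout the section, $T$ is an integer with $2\le T\le1/\sqrt p$, and $\sigma=C_0\,p\log T$. The absolute constant $C_0$ is fixed in the proof of Lemma 3.4. Until Theorem 3.7 we assume $p\le p_0$, for an absolute constant $p_0$ so small that $p$ and $\sigma T$ are as small as needed. We write
$$\langle x\rangle=x^{1/(2p)},$$
so that a vector of length $\langle x\rangle$, taken alone, has value $x$.

**The forest.** The coordinates are indexed by 0 and by the nodes of a forest, and we denote the basis vectors by $e_0$ and $e_u$. Each node $u$ has an *age* and two numbers $0<x_u<c_u$. We set
$$d_u=c_u-x_u,\qquad\delta_u=d_u/x_u,\qquad v_u=\langle x_u\rangle e_u ,$$
and we call $d_u$ the *deficit* of $u$. There are $K=4^T$ roots $r_1,\dots,r_K$, of age 1, with
$$d_{r_k}=\frac p{10k},\qquad x_{r_k}=64\,d_{r_k}.$$
A node is a leaf if its deficit is less than $d_{\min}:=d_{r_K}$, and is internal otherwise.

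An internal node $u$ of age $a$ has $N=N_u=32\min(2^a,T)$ children $u_1,\dots,u_N$. Dropping the subscript $u$, we set $\Delta=d/N$ and
$$y_j=x+j\Delta,\qquad\mu_j=4d-2j\Delta,\qquad\beta_j=\mu_jy_j/x\qquad(0\le j\le N),$$
$$g_j=\beta_{j-1}-\Delta\qquad(1\le j\le N).$$
The children are defined by
$$c_{u_j}=g_j-3\sigma c\quad(j\le N),\qquad x_{u_j}=\beta_j\quad(j<N),\qquad x_{u_N}=\mu_N=2d .$$
The last child has age $a+1$, and the others have age 1. A *chain* starts at a node of age 1 and follows last children down to a leaf. The chains partition the forest.

**The experiments.** The available vectors are:

- the vector $2e_0$, and the *seeds* $e_0+v_{r_k}$ for $k\in[K]$;
- for each internal node $u$, the $N$ vectors
$$b_j=\langle y_j/x\rangle(v_u+v_{u_N})+v_{u_j}\quad(j<N),\qquad b_N=\langle c/x\rangle(v_u+v_{u_N});$$
- for each leaf $u$, the vector $\langle c_u\rangle e_u$.

Vectors of the last two kinds are said to *belong to* $u$. The budget $n$ is the number of vectors that do not belong to a leaf. It equals one plus the number of nodes.

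**Lemma 3.1** *The forest is well defined, and has the following properties.*

(i) *Every node satisfies $1/(256T)\le\delta\le1/16$. Nodes of age at least 2 satisfy $\delta\ge1/256$.*

(ii) *Internal nodes have depth less than $T$, the roots having depth 0. They satisfy $12\sigma c\le\Delta$.*

(iii) *At an internal node, $\beta_j$ decreases from $\beta_0=4d\le x/4$, and $g_N\ge2d+\Delta$. Each child has $c_{u_j}\le4d$ and $d_{u_j}<d/4$, and $\sum_jd_{u_j}\le d$.*

**Proof.** We argue by induction on the depth. The roots satisfy (i). Let $u$ be an internal node satisfying (i), whose ancestors satisfy all three properties. Since $d_{\min}=4^{-T}d_{r_1}$, its depth is less than $T$, so its age is at most $T$. Considering age 1 and larger ages separately, we get $c/\Delta=N(1+1/\delta)=O(T)$. This proves (ii).

The function $z\mapsto(4d-2z)(1+z/x)$ has its derivative in $[-2,-2+4\delta]$ on $[0,d]$. Hence $\frac74\Delta\le\beta_{j-1}-\beta_j\le2\Delta$. For $j<N$ it follows that $\Delta/2\le d_{u_j}\le\Delta$, and since $2d\le\beta_j\le4d$,
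$$\frac1{8N}\le\delta_{u_j}\le\frac1{2N}.$$
For the last child, $g_N=2d+\Delta+2d\delta(1-N^{-2})$, so that
$$\delta+\frac1{4N}\le\delta_{u_N}\le\delta+\frac1{2N}.$$
Along a chain, $\delta$ therefore never exceeds $\frac1{64}+\frac1{64}\sum_{a\le T}(2^{-a}+1/T)<\frac1{16}$. As $N=64$ at age 1, the children satisfy (i). They also satisfy $d_{u_j}\le\Delta+2d\delta<d/4$. Finally, by telescoping,
$$\sum_jd_{u_j}\le\sum_jg_j-\sum_{j=1}^{N-1}\beta_j-\mu_N=\beta_0-N\Delta-\mu_N=d.\qquad\square$$

In particular, every vector belonging to $u$ satisfies $\|b\|^{2p}\le3^pc_u$.

**Definition 3.2** Given a set $S$ of selected vectors, a node is *complete* if all its vectors are in $S$. A root is *open* if its seed is in $S$, and any other node is *open* if its parent is complete. The set $S$ is *regular* if it consists of $2e_0$, of an initial segment of the seeds, and, for each internal node, of an initial segment $b_1,\dots,b_i$ of its vectors, which is empty unless the node is open.

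The next lemma shows that, seen from an open node $u$, the rest of a regular design acts as the single measurement $v_u$.

**Lemma 3.3** *Let $S$ be regular, and let $u$ be open and not complete. Let $b_1,\dots,b_i$ be its selected vectors, with $i=0$ for a leaf, and put $H=v_uv_u^T+\sum_{j\le i}b_jb_j^T$. If $b$ is supported on $u$ and its descendants, then $V_t(b\,|\,M(S))$ and $V_t(b\,|\,H)$ are within a factor $T+2$ of each other, for all $t>0$.*

**Proof.** Let $E$ be the coordinate space of $u$ and its descendants, and let $G=M(S)-\sum_{j\le i}b_jb_j^T$. The only coordinate of $E$ which occurs in $G$ is $e_u$. So the Schur complement of $tI+M(S)$ on $E$ is $tI+\omega e_ue_u^T+\sum_{j\le i}b_jb_j^T$, where
$$\omega=\min\{\theta^TG\theta+t\|\theta-e_u\|^2:\ \theta\in e_u+E^\perp\}.$$
It suffices to prove that $\langle x_u\rangle^2/(T+2)\le\omega\le\langle x_u\rangle^2+Tt$.

For a root, $v_{r_k}=(e_0+v_{r_k})-\frac12(2e_0)$. For the children of any internal node $z$, in the notation attached to $z$,
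$$v_{z_j}=b_j-\langle y_j/c\rangle b_N\quad(j<N),\qquad v_{z_N}=\langle x/c\rangle b_N-v_z .$$
Let $a\le T+1$ be the age of $u$. These relations write $v_u$ as a combination of $a+1$ vectors of $G$, with coefficients in $[-1,1]$. The lower bound follows from the Cauchy–Schwarz inequality.

For the upper bound, consider the chain of $u$, from its first node down to $u$. On these nodes $z$ set $\theta_z=\pm\langle x_u/x_z\rangle$, with alternating signs and $\theta_u=1$. Set all other coordinates to zero. Then $\|\theta-e_u\|^2\le T$, and $\theta$ is orthogonal to every vector belonging to a node of the chain above $u$. Only one other vector of $G$ meets the support of $\theta$, namely the one which introduces the first node of the chain. Its inner product with $\theta$ is $\pm\langle x_u\rangle$. $\square$

**Lemma 3.4** *In the setting of Lemma 3.3, the gains with respect to $M(S)$ satisfy the following bounds.*

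(a) *If $u$ is internal and $l>i$, the gain of $b_l$ is within $\sigma c$ of $g_{i+1}-(l-i-1)\Delta$.*

(b) *If $u$ is internal, every vector belonging to a proper descendant of $u$ has gain at most $g_{i+1}-2\sigma c$.*

(c) *If $u$ is a leaf, its vector has gain at most $d+\sigma c$.*

**Proof.** Call $\rho(\tau)=V_{\tau^{1/p}}(b\,|\,X)^p$ the *profile* of $b$. It satisfies $\rho(\tau)\le\|b\|^{2p}/\tau$. In (3), substitute $\tau=t^p$, and use $0\le\log(1+V)-\log_+V\le\min(1,V)$ and $1-p\le\sin(\pi p)/(\pi p)\le1$. This gives
$$\Big|\Gamma(b\,|\,X)-\int_0^\infty\log_+\rho(\tau)\,d\tau\Big|\le2p\|b\|^{2p}. \tag{6}$$
Below, we estimate profiles up to a factor $(CT^2)^p$, with $C$ absolute. This allows us to replace $M(S)$ by $H$, and sums of variances by maxima. All the profiles and their estimates are at most 1 for $\tau\ge2c$. By (6), the resulting error on a gain is $O(p\log T)\,c$. We choose $C_0$ so that this error, and also $(3^p-1)c$, are at most $\sigma c$.

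Each estimate is a continuous function which is piecewise either constant or proportional to $1/\tau$. By integration by parts, the integral of its $\log_+$ is the total length of the intervals on which it exceeds 1 and is proportional to $1/\tau$.

(a) The number $V_t(b\,|\,H)$ is the posterior variance of $b^T\theta$, for the prior $\mathcal N(0,I/t)$ and Gaussian observations along $v_u,b_1,\dots,b_i$. After the observation along $v_u$, the variable $\zeta=(v_u+v_{u_N})^T\theta$ has variance
$$\frac{\langle x\rangle^2}{t+\langle x\rangle^2}+\frac{\langle\mu_N\rangle^2}t .$$
For $j\le i$, the observation along $b_j$ measures $\zeta$ with an independent error of variance $\langle x/y_j\rangle^2+\langle\mu_j\rangle^2/t$, which decreases with $j$. Precisions add, so the posterior variance of $\zeta$ is within a factor $N\le32T$ of the least of these $i+1$ variances.

Now $b_l^T\theta$ equals $\langle y_l/x\rangle\zeta$, plus an independent term of variance $\langle\beta_l\rangle^2/t$ if $l<N$. The profile of $b_l$ is therefore estimated by
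$$\frac{y_l}x\max\Big\{\frac{\mu_l}\tau,\ \min\Big[1,\ \frac x\tau,\ \max\Big(\frac x{y_i},\frac{\mu_i}\tau\Big)\Big]\Big\},$$
a formula which also covers $i=0$ and $l=N$. This function equals 1 at $\tau=y_l$. Below that point, it is proportional to $1/\tau$ on $(0,\mu_l]$, $[\mu_i,\beta_i]$ and $[y_i,y_l]$, and constant in between. The total length of these intervals is
$$\mu_l+(\beta_i-\mu_i)+(y_l-y_i)=\beta_i-(l-i)\Delta=g_{i+1}-(l-i-1)\Delta .$$

(b) Suppose first that $b$ belongs to a node $z$ below the children of $u$. Then $c_z\le d$, and by (2) the gain is at most $3^pd\le g_{i+1}-2\sigma c$.

If $b$ belongs to $u_j$ with $j>i$, its gain is at most $3^pc_{u_j}\le g_j-2\sigma c\le g_{i+1}-2\sigma c$.

There remains the case where $b$ belongs to $u_j$ with $j\le i$. Then $b=\alpha e_{u_j}+b'$, with $|\alpha|\le\langle c_{u_j}\rangle$ and $\|b'\|^2\le2\langle d\rangle^2$. We have
$$\langle\mu_j\rangle e_{u_j}=\langle x/y_j\rangle b_j-v_u-v_{u_N},$$
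and both $V_t(b_j\,|\,H)$ and $V_t(v_u\,|\,H)$ are at most 1. Since $d\le\mu_N\le\mu_j\le c_{u_j}$, the profile of $b$ is bounded, up to the allowed factor, by
$$\min\Big\{\frac{c_{u_j}}\tau,\ \frac{c_{u_j}}{\mu_j}\max\Big(1,\frac{\mu_N}\tau\Big)\Big\}.$$
So the gain is at most $c_{u_j}-\mu_j+\mu_N+\sigma c=(g_j-\mu_j)+\mu_N-2\sigma c$. With $\xi=(j-1)\Delta\in[0,d]$, we have $g_j-\mu_j=\Delta+(4d-2\xi)\xi/x$, which increases with $j$. The gain is thus at most $g_N-2\sigma c\le g_{i+1}-2\sigma c$.

(c) The profile is estimated by $c\min(1/x,1/\tau)$, and the corresponding integral is $c-x=d$. $\square$

**Proposition 3.5** *However ties are broken, the greedy algorithm selects exactly the vectors that do not belong to a leaf.*

**Proof.** The first choice is $2e_0$, which is the longest vector. Let $S$ be a regular set with $|S|<n$. Call *admissible* the next seed, and the next vector of each open internal node that is not complete. At least one vector is admissible, and adding it keeps $S$ regular. It suffices to show that every other unused vector has a strictly smaller gain than some admissible one.

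Suppose that the next seed is the $k$-th. The coordinate $r_k$ does not occur in $M(S)$, and $M(S)_{00}=k+3$. Hence
$$1+V_t(e_0+v_{r_k}\,|\,M(S))\ge1+\frac1{t+k+3}+\frac{\langle x_{r_k}\rangle^2}t\ge\frac{t+k+4}{t+k+3}\Big(1+\frac{\langle x_{r_k}\rangle^2}{2t}\Big).$$
By (3), the gain of this seed is at least
$$(k+4)^p-(k+3)^p+2^{-p}x_{r_k}\ge(2+64\cdot2^{-p})\,d_{r_k}>3^pc_{r_k}.$$
It therefore beats all the vectors belonging to the trees of $r_k,\dots,r_K$. It also beats the later seeds, for which $V_t$ is smaller.

In a tree whose root is open, a node that is not open has an ancestor that is open and not complete. By Lemma 3.4(b), the vectors of this node are beaten by the admissible vector of that ancestor. By Lemma 3.4(a), at an open internal node the admissible vector beats the later ones, because $\Delta>2\sigma c$.

Finally, every admissible vector has gain at least $2d_{\min}$. By Lemma 3.4(c) and Lemma 3.1(i), the vector of an open leaf has gain at most $d+\sigma c<2d_{\min}$. $\square$

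**Proposition 3.6** *There are absolute constants $T_0$ and $c_0>0$ such that, if $p\le p_0$ and $T_0\le T\le1/\sqrt p$, then $n\le8^T$ and the loss of the greedy algorithm is at least $c_0\,pT$.*

**Proof.** Let $D=\sum_kd_{r_k}$, so that $pT/10\le D\le pT/5$. By Lemma 3.1, the deficits at any given depth add up to at most $D$. The internal nodes of a chain starting at $z$ satisfy $\sum N_ud_u\le\sum_a32\cdot2^a4^{1-a}d_z=128\,d_z$. Therefore
$$\sum_{u\text{ internal}}N_ud_u\le128\,TD,\qquad\sum_uc_u\le65D+512\,TD .$$
Since $N_u=64$ at age 1, and $c_u\le257d_u$ at larger ages, we also have $\sum_{u\text{ internal}}N_uc_u=O(TD)$. Moreover $n\le1+K+128\,TD/d_{\min}=O(T^24^T)$, which is at most $8^T$ for large $T$.

Put $W=(K+4)^p+\sum_uc_u$. As $pT^2\le1$, we have $W=O(1)$.

To evaluate the greedy design, we add its vectors in a convenient order. We start with $2e_0$ and all the seeds. The diagonal bound on $f$ shows that they are worth at most $(K+4)^p+\sum_kx_{r_k}$. We then add admissible vectors one at a time. By Lemma 3.4(a), the vector $b_j$ of a node $u$ gains at most $c_{u_j}+4\sigma c_u$. Hence
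$$\varphi_p(\mathcal G_n)\le W-D+4\sigma\sum_{u\text{ internal}}N_uc_u\le W-\tfrac34D .$$

For comparison, take $2e_0$, all the seeds, the vector $b_N$ of every internal node, and the vector of every leaf, except for the $K$ leaves whose chains start at a root. This design has $n$ elements. The omitted leaves have age at least 2, so their numbers $c_u$ add up to at most $257Kd_{\min}\le26p$. This is at most $D/4$ when $T_0$ is large.

Add the vectors belonging to nodes in order of decreasing depth. When the vector of $u$ is added, the coordinate $u$ has not yet occurred, so (2) gives a gain of at least $c_u$. Then add $2e_0$ and the seeds, which by (2) gain at least $(K+4)^p$. Thus $\varphi_p(S^*)\ge W-D/4$, and the loss is at least $D/(2W)$. $\square$

Our main result follows from this proposition and from Section 2.

**Theorem 3.7 (Worst-case loss of the greedy algorithm)** *There are absolute constants $c_1,c_2>0$ such that, for single-response experiments, all $0<p<1$ and all $n\ge2$,*
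$$c_1\le\frac{L(p,n)}{(1-p)\min(p\log n,\sqrt p)}\le c_2 .$$

**Proof.** Theorem 2.4 gives $L(p,n)\le\min(p\log n,\sqrt{6p},2(1-p))$. This yields the upper bound, using the first two terms for $p\le1/2$ and the third for $p>1/2$.

For the lower bound, let $T=\lfloor\min(\log_8n,1/\sqrt p)\rfloor$. If $p\le p_0$ and $T\ge T_0$, Proposition 3.6 applies. Otherwise $\min(p\log n,\sqrt p)=O(p)$, and it suffices to prove $L(p,2)\ge p(1-p)/4$. By the binomial series, two unit vectors with inner product $h$ have value
$$(1+h)^p+(1-h)^p\le2-p(1-p)h^2. \tag{7}$$
The instance $e_1$, $e_2$, $(1+\varepsilon)(e_1+e_2)/\sqrt2$ then gives the claim as $\varepsilon\to0$. $\square$

**Remark 3.8** We have not determined the sharp constants, and the constant $c_1$ given by our proof is very small. The bound $e^{-\sqrt{6p}}$ improves on $1-1/e$ for $p\le0.035$. The exponential size of our instances is unavoidable: since the loss is at most $p\log n$, a loss of order $\sqrt p$ requires $n\ge\exp(\Omega(1/\sqrt p))$.

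## 4 Approximation factor for a randomized rounding

We now show that the square root is due to the greedy algorithm, and not to Problem $(P_p)$. The usual relaxation ignores the fact that a single-response design has rank at most $n$. In the spirit of Nikolov's relaxation for subdeterminants [13], we use instead
$$\psi(w)=\inf_{\nu>0}\Big\{n\nu^p+\operatorname{trace}\big[(\nu I+M(w))^p-\nu^pI\big]\Big\},\qquad w\in[0,1]^s,\ \sum_iw_i\le n. \tag{8}$$
This function is an infimum of concave functions. At a feasible 0/1 vector, the expression in braces is $\sum_{j\le n}(\nu+\lambda_j)^p$, where the $\lambda_j$ are the eigenvalues of $M(w)$ in decreasing order, followed by zeros. So $\psi$ is a concave extension of $\varphi_p$. The derivative in $\nu$ changes sign at most once, so $\psi$ and its supergradients are easily computed. The ellipsoid method then maximizes $\psi$ to any prescribed accuracy in polynomial time.

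We round $w$ with the regularized determinantal process of Dereziński, Liang and Mahoney [7]. Let $u_j=\lambda_j/(\nu+\lambda_j)$, and choose $\nu$ so that $\sum_ju_j=(1-p)n$. Draw two independent sets:

- a set $S_1$, with probability proportional to $\det[a_i^Ta_j]_{i,j\in S_1}\prod_{i\in S_1}(w_i/\nu)$;
- a set $S_2$, which contains each $i$ independently with probability $pw_i$.

If $\operatorname{rank}M(w)\le(1-p)n$, we use the limit of the law of $S_1$ as $\nu\to0$. In both cases $S_1$ can be sampled in polynomial time, and $|S_1|$ is distributed as a sum of independent Bernoulli variables of means $u_j$ [8]. Let $S=S_1\cup S_2$. The output $\hat S$ is $S$ if $|S|\le n$, and a uniformly random $n$-subset of $S$ otherwise.

**Lemma 4.1 (Dereziński, Liang and Mahoney [7])** *For $\nu>0$ and $t=p\nu$, we have $\mathbb E\,(tI+M(S))^{-1}=(tI+pM(w))^{-1}$.*

**Proof.** Summing over the possible sets $S_1\subseteq A$ shows that $\mathbb P(S=A)$ is proportional to $\det(tI+M(A))\,\mathbb P(S_2=A)$. The expectation is therefore
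$$\mathbb E\operatorname{adj}(tI+M(S_2))\,\big/\,\mathbb E\det(tI+M(S_2)).$$
Each $a_ia_i^T$ has rank at most one, so the adjugate and the determinant are affine in the indicator of each event $\{i\in S_2\}$. Both thus commute with the expectation. $\square$

**Theorem 4.2 (Rounding approximation factor)** *For single-response experiments, $0<p<1$ and every $w$ feasible in (8),*
$$\mathbb E\,\varphi_p(\hat S)\ge p^p\,\frac{1-p}{1+p}\,\psi(w)-\frac{\varphi_p(S^*)}{2\sqrt n}.$$

**Proof.** The function $\chi(u)=u(1-u)^{-p}$ is convex on $[0,1)$, and $t^p\chi\big(\frac x{t+x}\big)=x(t+x)^{p-1}\le x^p$. By Lemma 4.1, the expectation of $M(S)(tI+M(S))^{-1}$ has eigenvalues $u_j$. Jensen's inequality for $\operatorname{trace}\chi$ gives
$$\mathbb E\,\varphi_p(S)\ge p^pB,\qquad\text{where }B=\nu^p\sum_j\chi(u_j).$$
In the limit case $\nu\to0$, the number $B$ tends to $f(M(w))\ge\psi(w)$. Otherwise, we use
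$$(1-u)^{-p}=\chi(u)+(1-u)^{1-p}\le\chi(u)+1-(1-p)u$$
together with $B\ge\nu^p(1-p)n$, and obtain
$$\psi(w)\le\nu^p\Big(n+\sum_j\big[(1-u_j)^{-p}-1\big]\Big)\le B+\nu^pn\big(1-(1-p)^2\big)\le\frac{1+p}{1-p}\,B .$$

It remains to bound the cost of the truncation. Suppose that $|S|>n$. By submodularity, a uniform $n$-subset of $S$ keeps on average at least a fraction $n/|S|$ of its value. In particular $\varphi_p(S)\le\frac{|S|}n\varphi_p(S^*)$, so the truncation costs at most $\frac{|S|-n}n\varphi_p(S^*)$ on average. The variable $Z=|S_1|+|S_2|$ has mean and variance at most $n$. Hence $\mathbb E(|S|-n)_+\le\frac12\mathbb E|Z-\mathbb EZ|\le\frac12\sqrt n$. $\square$

**Corollary 4.3 (Approximability of single-response design)** *For every $p\in(0,1)$, a randomized polynomial-time algorithm approximates the single-response Problem $(P_p)$, in expectation, within a factor $1-2p\log(1/p)-3p$.*

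**Proof.** Compute $w$ with $\psi(w)\ge(1-p/2)\varphi_p(S^*)$, and return the better of $\hat S$ and $\mathcal G_n$. If $n\le p^{-2}$, the loss of $\mathcal G_n$ is at most $p\log n\le2p\log(1/p)$. Otherwise, Theorem 4.2 bounds the expected loss of $\hat S$ by $p\log(1/p)+2p+p/2+p/2$. $\square$

**Remark 4.4** As $p\to0$, this loss is optimal up to a factor of order $\log(1/p)$, by the reduction that Koutis [10] used for volumes. Petrank [15] showed that, for some $\varepsilon_0>0$, it is NP-hard to distinguish instances of 3-dimensional matching with a perfect matching of $n$ triples from those in which every matching has at most $(1-\varepsilon_0)n$ triples. Take as experiments the normalized indicator vectors of the triples. In the first case the optimum is $n$. In the second, any $n$ triples contain at least $\varepsilon_0n/2$ disjoint pairs of intersecting triples, so by (2) and (7) their value is at most $n(1-\varepsilon_0p(1-p)/18)$. We do not know whether the logarithm in Corollary 4.3 can be removed.
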